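# Where false confidence ends: exact validity of the fiducial distribution under partial priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** No additive posterior distribution is valid when every prior is possible, while the Bayes posterior is valid when only one is. This paper finds the boundary between these two situations for Fisher's fiducial distribution of a $d$-dimensional normal mean. If $d\le2$, the fiducial distribution is valid, for every assertion and at every level, if and only if each possible prior is a location mixture of the sampling distribution. So blurring an arbitrary parameter value by one standard error removes false confidence entirely. If $d\ge3$, the fiducial distribution is valid relative to no prior at all. In the plane it is the only additive inferential model that is valid for all of these mixtures, and adding any further prior leaves none. The characterization carries over asymptotically to regular parametric models. The proof rests on sharp Gaussian inequalities for perimeter and for harmonic measure.

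## 1 Introduction

Having observed $Y=y$ from $\mathsf N_d(\theta,I)$, many statisticians would describe their uncertainty about $\theta$ by $\mathsf N_d(y,I)$. This is the fiducial distribution of Fisher (1935), the flat-prior posterior, and the large-sample form of most other posteriors. The false confidence theorem of Balch, Martin and Ferson (2019) says that it is unreliable: some true assertions are almost always assigned a small probability. The same holds for any other additive distribution, and this is a main argument for basing inference on imprecise probability.

Martin (2022a) puts that theorem at one end of a spectrum. The analyst specifies a set $\mathscr Q$ of possible priors, and a data-dependent distribution $\Pi_y$ is *valid* relative to $\mathscr Q$ if

$$
\mathsf P_{\mathsf Q}\{\Pi_Y(A)\le\alpha,\ \Theta\in A\}\le\alpha
\quad\text{for all }\mathsf Q\in\mathscr Q,\text{ Borel }A,\text{ and }\alpha\in[0,1]. \tag{1}
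$$

When $\mathscr Q$ contains every prior, (1) is impossible. When it contains one prior, Bayes's rule achieves (1). For the cases in between, all the valid constructions in that paper and its sequel (Martin 2022b) are imprecise. This leaves two questions.

1. *How much must be known in advance for Fisher's distribution to be valid?*
2. *At what point on the spectrum does imprecision become necessary?*

The answers involve the credal set

$$
\mathscr G=\{\mathsf N_d(0,I)*\nu:\ \nu\text{ is any probability distribution on }\mathbb R^d\}.
$$

A prior lies in $\mathscr G$ when $\Theta$ is an arbitrary quantity plus independent normal noise of one standard error. This says nothing about where $\Theta$ is. For a sample mean of $n$ observations, a conjugate prior lies in $\mathscr G$ exactly when it is worth at most $n$ observations.

Theorem 1 answers the first question completely:

> The fiducial distribution is valid relative to a nonempty $\mathscr Q$ if and only if $d\le2$ and $\mathscr Q\subseteq\mathscr G$.

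Theorem 2 addresses the second. For $d=2$, the fiducial distribution is the only additive solution that is valid relative to $\mathscr G$, and there is none for any larger credal set. For $d\ge3$ there is none even for $\mathscr G$. In the plane, therefore, Fisher's solution can be derived from calibration alone, without an invariance principle or an improper prior.

Section 2 fixes notation and discusses earlier work. Section 3 gives necessary conditions for validity. Section 4, the core of the paper, proves sufficiency. Section 5 treats uniqueness, Section 6 gives consequences for other models, and Section 7 lists open questions.

## 2 Background

### 2.1 Setup and notation

Let $\mathsf P_{Y|\theta}=\mathsf N_d(\theta,I)$, and let $\mathsf P_{\mathsf Q}$ be the joint law of $(Y,\Theta)$ when $\Theta\sim\mathsf Q$. Any known nonsingular covariance reduces to this case by a linear change of variables. Write $\gamma=\mathsf N_d(0,I)$ and $\varphi$ for its density. Priors are always proper.

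A *precise inferential model* (IM) is a Markov kernel $y\mapsto\Pi_y$ from the sample space to the parameter space. It is valid relative to $\mathscr Q$ if (1) holds; this is Definition 2 of Martin (2022a), specialized to additive output. The *fiducial IM* is $\mathsf F_y=\mathsf N_d(y,I)$.

The left side of (1) is linear in $\mathsf Q$. Validity relative to $\mathscr G$ is therefore the same as validity relative to all the priors $\mathsf N_d(x,I)$, $x\in\mathbb R^d$.

### 2.2 Earlier work

Earlier positive results about additive distributions mostly restrict the assertions. Fiducial probabilities are calibrated for suitable statements about a pivot (Grünwald 2018), and confidence distributions can be built for one feature at a time (Cunen, Hjort and Schweder 2020). Martin (2024) shows that such restrictions are needed under a vacuous prior, since complements of convex sets other than half-spaces suffer from false confidence. Martin (2023) gives related behavioral objections. Here every Borel assertion is allowed, and the prior is restricted instead.

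The principle of stable estimation (Edwards, Lindman and Savage 1963) also restricts the prior. It says that a very diffuse prior gives a posterior close to $\mathsf F_y$. That cannot explain Theorem 1, which is exact and includes the priors $\mathsf N_d(x,I)$. Their posteriors $\mathsf N_d(\tfrac12(x+y),\tfrac12I)$ are not close to $\mathsf F_y$. Translation-invariant sets of priors were studied as models of near-ignorance by Pericchi and Walley (1991).

The theorem also does not follow from the sufficient condition in Proposition 1 of Martin (2022a), which asks that $\mathsf E\{\mathsf Q(A\mid Y)/\Pi_Y(A)\}\le1$. If $A$ is a ball on which the prior density is at least $c>0$, then for $\Pi=\mathsf F$ this expectation is at least $c\int dy=\infty$.

## 3 What validity requires

### 3.1 The prior must be a mixture

Taking $\alpha=\sup_y\Pi_y(A)$ in (1) gives

$$
\mathsf Q(A)\le\sup_y\Pi_y(A). \tag{2}
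$$

This is the no-contraction property in Theorem 2 of Martin (2022a). For a location-equivariant IM it determines the form of the prior.

**Proposition 1.** *Let $\Pi_y$ have density $g(\theta-y)$, where $g$ is a probability density on $\mathbb R^d$. If $\Pi$ is valid relative to $\{\mathsf Q\}$, then $\mathsf Q=g*\nu$ for some probability distribution $\nu$.*

*Proof.* By (2), $\mathsf Q$ is absolutely continuous. We first extend (2) from sets to functions. Let $f$ be continuous and compactly supported, with $0\le f\le1$, and put

$$
A_j=\{\theta:\ \text{the fractional part of }j\theta_1\text{ is less than }f(\theta)\}.
$$

Then $\int_{A_j}\psi\to\int f\psi$ for every integrable $\psi$. For continuous compactly supported $\psi$, this follows from uniform continuity on slabs of width $1/j$. The general case follows by $L^1$ approximation.

The functions $y\mapsto\Pi_y(A_j)$ are equicontinuous, because translation is continuous in $L^1$. They are bounded by $\Pi_y(\operatorname{supp}f)$, which vanishes at infinity. Hence they converge uniformly to $\Pi_yf$, and (2) gives

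$$
\mathsf Qf\le\sup_y\Pi_yf. \tag{3}
$$

By scaling and uniform approximation, (3) holds for all nonnegative $f\in C_0(\mathbb R^d)$.

Let $\mathscr K$ be the set of measures $\mu$ such that $0\le\mu\le g*\nu$ for some sub-probability $\nu$. The function $y\mapsto\Pi_yf$ lies in $C_0$ whenever $f$ does, so $\nu\mapsto g*\nu$ is weak-star continuous. Thus $\mathscr K$ is convex and weak-star compact.

If $\mathsf Q\notin\mathscr K$, separation gives $f\in C_0$ with $\mathsf Qf>\sup_{\mu\in\mathscr K}\mu f$. The restriction of each $\Pi_y$ to $\{f>0\}$ belongs to $\mathscr K$. So $\mathsf Qf^+>\sup_y\Pi_yf^+$, contradicting (3). Therefore $\mathsf Q\le g*\nu$ for a sub-probability $\nu$, and comparing total masses finishes the proof. ∎

### 3.2 Small assertions

The second condition comes from small balls, as in the proof of the false confidence theorem. Let $B_j(\theta)$ be the ball of radius $1/j$ about $\theta$, and let $v_j$ be its volume. For any precise IM define

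$$
k(y,\theta)=\limsup_{j\to\infty}\frac{\Pi_y\{B_j(\theta)\}}{v_j}. \tag{4}
$$

This function is jointly measurable. By Lebesgue's differentiation theorem, $k(y,\cdot)$ is a density of the absolutely continuous part of $\Pi_y$.

**Lemma.** *Suppose $\Pi$ is valid relative to a prior with continuous density $q$. Then for all $\theta$ and all $t>0$,*

$$
q(\theta)\,\mathsf P_{Y|\theta}\{k(Y,\theta)<t\}\le t. \tag{5}
$$

*Proof.* Let $E_j=\{y:\Pi_y\{B_j(\theta)\}\le tv_j\}$. For large $j$, validity gives

$$
\int_{B_j(\theta)}q(\vartheta)\,\mathsf P_{Y|\vartheta}(E_j)\,d\vartheta\le tv_j.
$$

The model is continuous in total variation, so $q(\theta)\mathsf P_{Y|\theta}(E_j)\le t+o(1)$. Since $\{y:k(y,\theta)<t\}\subseteq\liminf_jE_j$, Fatou's lemma gives (5). ∎

**Corollary 1.** *If the fiducial IM is valid relative to $\{\mathsf Q\}$, then $\mathsf Q\in\mathscr G$ and $d\le2$.*

*Proof.* Proposition 1 gives $\mathsf Q\in\mathscr G$, so $\mathsf Q$ has a continuous positive density. Here $k(y,\theta)=\varphi(y-\theta)$. Thus (5) implies $\gamma\{|z|>r\}\le Ce^{-r^2/2}$ for some $C$ and all $r>0$. For $d\ge3$, however,

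$$
\gamma\{|z|>r\}=c_d\int_r^\infty s^{d-1}e^{-s^2/2}\,ds\ge c_d\,r^{d-2}e^{-r^2/2},
$$

which is a contradiction for large $r$. ∎

## 4 Achieving validity

### 4.1 Strategy

Fix $A$ and $\alpha$, and let $D=\{y:\mathsf F_y(A)>\alpha\}$. Under the prior $\mathsf N_d(x,I)$, the error probability in (1) is

$$
\int_A\varphi(x-\theta)\,\mathsf P_{Y|\theta}(D^c)\,d\theta. \tag{6}
$$

Suppose the integrand is dominated, for all $\theta$ at once, by a mixture of the densities $\varphi(y-\theta)$ over $y\in\partial D$. Each of these densities gives $A$ mass $\alpha$, so (6) is then at most $\alpha$.

We will show that in the plane, harmonic measure is such a mixing distribution. The proof needs an isoperimetric inequality. Until the statement of Theorem 1 we take $d=2$, and boundary integrals are with respect to arc length.

### 4.2 An isoperimetric inequality

**Proposition 2.** *Let $U\subset\mathbb R^2$ be a bounded open set with smooth boundary and outward unit normal $n$. Then*

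$$
\Big(\int_{\partial U}\varphi\Big)^2\ \ge\ \gamma(U^c)\int_{\partial U}(y\cdot n)\,\varphi. \tag{7}
$$

Both sides equal $r^2e^{-r^2}$ for the centered disc of radius $r$. No convexity or connectedness is assumed. The proof uses the reflection kernel with which Hélein (1994) proved the Euclidean isoperimetric inequality. The Gaussian weights produce an extra term, which the Poisson kernel controls exactly.

*Proof.* Write $E=U^c$. The divergence theorem and $\int(|y|^2-2)\,d\gamma=0$ give

$$
\int_{\partial U}(y\cdot n)\,\varphi=\int_E(|y|^2-2)\,d\gamma. \tag{8}
$$

For $\varepsilon>0$ and $v\in\mathbb R^2$, let

$$
\Omega_\varepsilon(v)=I-\frac{2vv^\top}{|v|^2+\varepsilon^2}.
$$

This matrix has operator norm at most one, so

$$
J_\varepsilon:=\int_{\partial U}\int_{\partial U}\varphi(y)\varphi(z)\;n(y)^\top\Omega_\varepsilon(y-z)\,n(z)
\ \le\ \Big(\int_{\partial U}\varphi\Big)^2. \tag{9}
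$$

Apply the divergence theorem on $E$ in each variable. The two changes of orientation cancel, and Gaussian decay removes the terms at infinity. With $v=y-z$ and $\nabla\varphi(y)=-y\varphi(y)$, we get

$$
J_\varepsilon=\int_E\int_E\Big[y^\top\Omega_\varepsilon(v)z+v\cdot\operatorname{div}\Omega_\varepsilon(v)-\operatorname{div}\operatorname{div}\Omega_\varepsilon(v)\Big]\,\gamma(dy)\,\gamma(dz). \tag{10}
$$

Let $b(s)=s(s+3)/(s+1)^2$. Direct differentiation gives

$$
\operatorname{div}\Omega_\varepsilon(v)=-2\,b\Big(\frac{|v|^2}{\varepsilon^2}\Big)\frac{v}{|v|^2},
\qquad
-\operatorname{div}\operatorname{div}\Omega_\varepsilon(v)=\frac4{\varepsilon^2}\,b'\Big(\frac{|v|^2}{\varepsilon^2}\Big).
$$

Now let $\varepsilon\to0$ in the three terms of (10).

The first term is bounded by $|y||z|$. For $y\ne z$ it converges to

$$
y\cdot z-\frac{2(v\cdot y)(v\cdot z)}{|v|^2}
=\frac{|y|^2+|z|^2}{2}-\frac{K(y,z)}2,
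\qquad
K(y,z):=\frac{(|z|^2-|y|^2)^2}{|y-z|^2}.
$$

The equality uses $4(v\cdot y)(v\cdot z)=(|y|^2-|z|^2)^2-|v|^4$.

The second term is bounded and converges to $-2$ for $y\neq z$.

The third term is $4\pi$ times an approximate identity, because $b'(s)=(3-s)/(s+1)^3$ is integrable and $\int_0^\infty b'=1$. Since $\varphi1_E\in L^2$, its contribution converges to $4\pi\int_E\varphi^2\,dy$.

Combining the three limits,

$$
\lim_{\varepsilon\to0}J_\varepsilon
=\gamma(E)\int_E(|y|^2-2)\,d\gamma
+\Big[4\pi\int_E\varphi^2\,dy-\frac12\int_E\int_EK\,d\gamma\,d\gamma\Big]. \tag{11}
$$

It remains to show that the bracket is nonnegative. For $s>|y|$, the Poisson kernel $(s^2-|y|^2)/|y-z|^2$ has average one over the circle $|z|=s$. Therefore

$$
\int_{|z|>|y|}K(y,z)\,\gamma(dz)=\int_{|y|}^\infty(s^2-|y|^2)\,s\,e^{-s^2/2}\,ds=2e^{-|y|^2/2}=4\pi\varphi(y).
$$

Since $K$ is symmetric and nonnegative,

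$$
\frac12\int_E\int_EK\,d\gamma\,d\gamma
=\int_E\int_{E\cap\{|z|>|y|\}}K(y,z)\,\gamma(dz)\,\gamma(dy)
\le4\pi\int_E\varphi^2\,dy.
$$

Together with (8), (9) and (11), this proves (7). ∎

### 4.3 An inequality for harmonic measure

Let $D$ be a bounded open set with smooth boundary, and let $x\in D$. The harmonic measure $\omega_x$ is the distribution of the point at which Brownian motion started from $x$ leaves $D$. For continuous $f$, the function $x\mapsto\int f\,d\omega_x$ is harmonic in $D$ and extends continuously to $f$ on $\partial D$.

**Proposition 3.** *For every such $D\subset\mathbb R^2$, every $x\in D$ and every $\theta\in\mathbb R^2$,*

$$
\int_{\partial D}\varphi(y-\theta)\,\omega_x(dy)\ \ge\ \varphi(x-\theta)\,\mathsf P_{Y|\theta}(D^c). \tag{12}
$$

Equality holds when $D$ is a disc centered at $x=\theta$. Shrinking a general $D$ toward $x=\theta$ recovers the bound $\int|y-x|^2\,d\omega_x\le\operatorname{area}(D)/\pi$ of Alexander, Taylor and Ullman (1972). The proof follows the level-set method of Talenti (1976), which Nicola and Tilli (2022) used for a different Gaussian problem.

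*Proof.* By translation, take $\theta=0$. Let $h>0$ be harmonic in $D$ with boundary values $\varphi$, and set $u=\log(h/\varphi)$. The claim is that $\gamma(D^c)\le e^{u(x)}$, so we may assume $u(x)<0$.

For $t<0$, put

$$
U_t=\{y\in D:u(y)<t\},\qquad S(t)=\gamma(U_t^c).
$$

Because $u=0$ on $\partial D$, the closure of $U_t$ lies in $D$. By Sard's theorem, almost every $t\in(u(x),0)$ is a regular value of $u$. For such $t$, the set $U_t$ is nonempty and has smooth boundary $\{u=t\}$.

On that boundary, $\varphi=e^{-t}h$ and $|\nabla u|=\partial_nu=\partial_nh/h+y\cdot n$. A harmonic function has zero total flux, so

$$
\int_{\partial U_t}\varphi\,|\nabla u|
=e^{-t}\int_{\partial U_t}\partial_nh+\int_{\partial U_t}(y\cdot n)\,\varphi
=\int_{\partial U_t}(y\cdot n)\,\varphi.
$$

In particular, the last integral is positive. The Cauchy–Schwarz inequality and Proposition 2 now give

$$
\int_{\partial U_t}\frac{\varphi}{|\nabla u|}
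\ \ge\ \frac{\big(\int_{\partial U_t}\varphi\big)^2}{\int_{\partial U_t}(y\cdot n)\,\varphi}
\ \ge\ S(t).
$$

For $u(x)\le t_1<t_2<0$, the coarea formula and the monotonicity of $S$ yield

$$
S(t_1)-S(t_2)\ \ge\ \int_{t_1}^{t_2}\Big(\int_{\partial U_t}\frac{\varphi}{|\nabla u|}\Big)dt\ \ge\ (t_2-t_1)\,S(t_2).
$$

Iterating over finer and finer partitions of $[u(x),t]$ gives $S(t)\le e^{u(x)-t}$. Finally $\gamma(D^c)\le S(t)$, and we let $t\uparrow0$. ∎

### 4.4 The characterization

**Theorem 1.** *Let $\mathscr Q$ be a nonempty set of priors on $\mathbb R^d$. The fiducial IM is valid relative to $\mathscr Q$ if and only if $d\le2$ and $\mathscr Q\subseteq\mathscr G$.*

*Proof.* Necessity is Corollary 1. For sufficiency, first let $d=2$. It is enough to treat the prior $\mathsf N_2(x,I)$.

We may assume that $A$ is bounded. Indeed, let $A_R$ be its intersection with the centered ball of radius $R$. Then

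$$
\{\mathsf F_Y(A)\le\alpha,\ \Theta\in A_R\}\subseteq\{\mathsf F_Y(A_R)\le\alpha,\ \Theta\in A_R\},
$$

and we can let $R\to\infty$.

For bounded $A$, the function $H(y)=\mathsf F_y(A)$ is smooth and vanishes at infinity. The error probability is nondecreasing in $\alpha$, and regular values of $H$ are dense. So it suffices to consider a regular value $\alpha>0$. Then $D=\{H>\alpha\}$ is empty or is bounded with smooth boundary, and $H=\alpha$ on $\partial D$.

If $x\notin D$, the error probability (6) is at most $H(x)\le\alpha$. If $x\in D$, Proposition 3 bounds it by

$$
\int_A\int_{\partial D}\varphi(y-\theta)\,\omega_x(dy)\,d\theta=\int_{\partial D}H\,d\omega_x=\alpha.
$$

For $d=1$, apply the planar result to the assertion $A\times\mathbb R$ and the prior $\mathsf Q\times\mathsf N(0,1)$. ∎

Only (2) was used in Proposition 1. So for the fiducial IM in one or two dimensions, the implication from validity to no contraction is an equivalence.

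## 5 Uniqueness

We next ask which other precise IMs are valid relative to $\mathscr G$. The Lemma shows that validity forces a good logarithmic score. In the plane, that score must be at least as good as the fiducial score at every $\theta$, so uniqueness becomes a question of admissibility.

We settle it by the method of Blyth (1951). The role of planar recurrence in such arguments is familiar from Brown (1971), and Joshi (1969) proved the analogous admissibility of the usual confidence sets.

**Theorem 2.** *Consider precise IMs that are valid relative to $\mathscr G$, identifying those that agree for almost every $y$.*

1. *If $d\ge3$, there is none.*
2. *If $d=2$, the fiducial IM is the only one.*
3. *If $d=1$, the fiducial IM is the only one with a density of the form $g(\theta-y)$.*

*Proof.* The fiducial IM is valid for $d\le2$ by Theorem 1. Let $\Pi$ be any valid precise IM, define $k$ by (4), and put $\tilde k=\min\{k,\varphi(0)\}$. The Lemma, applied at $\theta$ with the prior $\mathsf N_d(\theta,I)$, gives

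$$
\mathsf P_{Y|\theta}\{\tilde k(Y,\theta)<s\,\varphi(0)\}\le s,\qquad0<s\le1.
$$

Hence $\mathsf E_{Y|\theta}\log\{\varphi(0)/\tilde k(Y,\theta)\}\le1$. Also $\mathsf E_{Y|\theta}\log\{\varphi(0)/\varphi(Y-\theta)\}=d/2$. Therefore

$$
\mathsf E_{Y|\theta}\log\frac{\varphi(Y-\theta)}{\tilde k(Y,\theta)}\le1-\frac d2\qquad\text{for every }\theta. \tag{13}
$$

The absolute value of this logarithm has expectation at most $1+d/2$, which justifies the use of Fubini's theorem below.

Let $\psi\not\equiv0$ be Lipschitz and compactly supported, and define

$$
m(y)=\int\psi^2\,d\mathsf F_y,\qquad p_y(\theta)=\frac{\psi(\theta)^2\varphi(y-\theta)}{m(y)}.
$$

Each $p_y$ is a probability density, and $\int\tilde k(y,\theta)\,d\theta\le1$. The inequality $\log s\ge2(1-s^{-1/2})$ thus gives

$$
\int\Big(\sqrt{p_y}-\sqrt{\tilde k}\Big)^2d\theta\le\int p_y\log\frac{p_y}{\tilde k}\,d\theta.
$$

After multiplication by $m(y)$, the right side equals

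$$
\int\psi^2\log\frac{\psi^2}{m(y)}\,d\mathsf F_y
+\int\psi(\theta)^2\varphi(y-\theta)\log\frac{\varphi(y-\theta)}{\tilde k(y,\theta)}\,d\theta.
$$

The Gaussian logarithmic Sobolev inequality (Gross 1975) states that the first term is at most $2\int|\nabla\psi|^2\,d\mathsf F_y$. Integrating over $y$ and using (13), we obtain

$$
0\le\iint m(y)\Big(\sqrt{p_y(\theta)}-\sqrt{\tilde k(y,\theta)}\Big)^2d\theta\,dy
\le2\int|\nabla\psi|^2+\Big(1-\frac d2\Big)\int\psi^2. \tag{14}
$$

*Part 1.* Replace $\psi$ by $\psi(\cdot/R)$. The two integrals on the right of (14) scale as $R^{d-2}$ and $R^d$. For $d\ge3$ and large $R$, the right side is negative, a contradiction.

*Part 2.* For $R>1$, let $\psi(\theta)$ equal one for $|\theta|\le R$, zero for $|\theta|\ge R^2$, and $\log(R^2/|\theta|)/\log R$ in between. Then $\int|\nabla\psi|^2=2\pi/\log R$. As $R\to\infty$, we have $m(y)\to1$ and $p_y(\theta)\to\varphi(y-\theta)$ pointwise.

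Fatou's lemma in (14) gives $\tilde k(y,\theta)=\varphi(y-\theta)$ almost everywhere. So $\Pi_y\ge\mathsf F_y$ for almost every $y$. Both are probability measures, so they are equal.

*Part 3.* Proposition 1 gives $\varphi=g*\nu$. By Cramér's (1936) theorem, every convolution factor of a normal distribution is normal. Hence $g$ is the $\mathsf N(c,s^2)$ density for some $c$ and some $0<s\le1$. The Lemma, with $q=\varphi$ and $\theta=0$, gives

$$
\mathsf P_{Y|0}\{|Y+c|>sr\}\le s^{-1}e^{-r^2/2}\qquad\text{for all }r>0.
$$

As $r\to\infty$, the logarithm of the left side is $-\tfrac12(sr-|c|)^2+O(\log r)$. This forces $s=1$ and $c=0$. ∎

**Corollary 2.** *Let $d=2$. If $\mathscr Q$ strictly contains $\mathscr G$, then no precise IM is valid relative to $\mathscr Q$.*

*Proof.* By Theorem 2, such an IM would equal $\mathsf F$ almost everywhere. Changes on a Lebesgue-null set of data do not affect (1), so this contradicts Theorem 1. ∎

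For example, the credal sets $\{\mathsf N_2(0,\tau^2I)*\nu\}$ shrink as $\tau$ grows, starting from the vacuous prior at $\tau=0$. A valid precise IM exists if and only if $\tau\ge1$.

## 6 Statistical implications

### 6.1 Example

The collision problem that motivated Balch, Martin and Ferson (2019) is essentially a bivariate normal mean problem. In its simplest form, $\theta$ is the displacement between two satellites, and collision is the assertion $A=\{|\theta|\le\varepsilon\}$.

Whatever the data, $\mathsf F_y(A)\le\varepsilon^2/2$. So a prior concentrated on $A$ gives error probability one at the level $\alpha=\varepsilon^2/2$. Under any prior in $\mathscr G$, by contrast, the error probability is at most $\alpha$ at every level.

This bound has no slack. Take the prior $\gamma$ and $\alpha=c\,\gamma(A)$, with $0<c<1$. As $\varepsilon\to0$, the ratio of the error probability to $\alpha$ tends to

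$$
c^{-1}\,\gamma\{e^{-|z|^2/2}\le c\}=1.
$$

The generalized Bayes rule is also valid relative to $\mathscr G$ (Martin 2022a, Corollary 3). But it must account for all the posteriors $\mathsf N_2(\tfrac12(x+y),\tfrac12I)$. It therefore assigns the interval $[0,1]$ to every half-plane, and lower probability zero to every bounded set. The fiducial IM meets the same validity requirement with a single probability distribution.

### 6.2 Linear features

What matters is the dimension of the feature of interest. Let $Y\sim\mathsf N_p(\theta,\Sigma)$, with $\Sigma$ known and nonsingular, as for the least squares estimator in a normal linear model. Let $L$ be a $d\times p$ matrix of rank $d$.

**Corollary 3.** *The IM $\mathsf N_p(y,\Sigma)$ satisfies (1) under $\mathsf Q$ for all assertions about $L\theta$ if and only if $d\le2$ and the law of $L\Theta$ is a location mixture of $\mathsf N_d(0,L\Sigma L^\top)$.*

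*Proof.* Apply Theorem 1 to the pair $(LY,L\Theta)$, after standardizing. ∎

### 6.3 Regular parametric models

Consider a sequence of models $\mathsf P^n_\eta$, indexed by a local parameter $\eta\in\mathbb R^d$, and precise IMs $\Pi^n$ for $\eta$. Assume there are statistics $\Delta_n$ such that, under $\mathsf P^n_\eta$ for each fixed $\eta$,

$$
\Delta_n\Rightarrow\mathsf N_d(\eta,I)
\qquad\text{and}\qquad
\sup_A|\Pi^n(A)-\mathsf F_{\Delta_n}(A)|\to0\ \text{ in probability}. \tag{15}
$$

For Bayes posteriors in regular models, take $\theta=\theta_0+(nI_{\theta_0})^{-1/2}\eta$, where $I_{\theta_0}$ is the Fisher information. Then (15) is the conclusion of the Bernstein–von Mises theorem combined with Le Cam's third lemma (van der Vaart 1998, Chapters 6 and 10).

For a prior $\mathsf Q$ on $\eta$, define the largest violation of validity by

$$
e_n(\mathsf Q)=\sup_{A,\ \alpha\ge0}\big[\mathsf P^n_{\mathsf Q}\{\Pi^n(A)\le\alpha,\ \eta\in A\}-\alpha\big].
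$$

**Corollary 4.** *Under (15), $e_n(\mathsf Q)\to0$ if and only if $d\le2$ and $\mathsf Q\in\mathscr G$.*

*Proof.* Let $e(\mathsf Q)$ be the same supremum for the fiducial IM in the normal model. By Theorem 1, it suffices to show that $e_n(\mathsf Q)\to e(\mathsf Q)$.

The function $y\mapsto\mathsf F_y(A)$ is 1-Lipschitz for every $A$. So (15) bounds the Lévy distance between the law of $\Pi^n(A)$ under $\mathsf P^n_\eta$ and that of $\mathsf F_Y(A)$ under $\mathsf P_{Y|\eta}$. The bound is a quantity $\delta_n(\eta)\to0$ that does not depend on $A$. Whenever $\delta_n(\eta)<\delta$,

$$
\mathsf P^n_\eta\{\Pi^n(A)\le\alpha\}\le\mathsf P_{Y|\eta}\{\mathsf F_Y(A)\le\alpha+\delta\}+\delta,
$$

and the same holds with the two models exchanged. Integrating over $\eta\in A$ and taking suprema gives

$$
|e_n(\mathsf Q)-e(\mathsf Q)|\le2\delta+\mathsf Q\{\delta_n\ge\delta\}.
$$

Let $n\to\infty$ and then $\delta\to0$. ∎

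These priors live on the $n^{-1/2}$ scale, so their influence on the true posterior does not wash out.

## 7 Conclusion

For a normal mean in one or two dimensions, false confidence requires priors that are not mixtures at the resolution of the data. Once those priors are excluded, Fisher's distribution is exactly valid, although the prior location remains completely unknown. In the plane this property characterizes it. From dimension three on, no proper prior makes it valid.

This is the same threshold as in Stein's (1956) inadmissibility theorem. The uniqueness proof shares the mechanism behind that threshold, although the failure in Corollary 1 comes directly from Gaussian tails.

The guarantee concerns assertions fixed in advance. It is not the *strong* validity of Martin (2022a), which permits data-dependent assertions and which no atomless distribution can satisfy. Several questions remain open.

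- For $d\ge3$, is some other precise IM valid for all location mixtures of $\mathsf N_d(0,\tau^2I)$ when $\tau$ is large enough? Theorem 2 rules out $\tau\le1$.
- Does uniqueness for $d=1$ hold without the equivariant form assumed in Theorem 2?
- Are there finite-sample analogues for Student's fiducial distribution and for the binomial posterior under a uniform prior?
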